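\documentclass[preprint,12pt]{elsarticle}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{B.\arabic{assumption}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rp}{\mathbb{R}_{+}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
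\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}
\begin{frontmatter}
\title{A sharp lower bound for chattering approximations of reflected McKean--Vlasov equations with stable jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how well a relaxed control of a one-dimensional reflected McKean--Vlasov equation can be approximated by strict controls that switch $n$ times on average. The control adds $\pm1$ to a bounded Lipschitz drift. The noise is an additive L\'evy process that is $\alpha$-stable, $1<\alpha<2$, up to a perturbation of integrable variation. Its stable part has upward jumps, and $\beta<1$ denotes $\alpha$ times its positivity parameter. For every Lipschitz relaxed feedback that mixes the two actions at the boundary, we prove that the $p$-Wasserstein error of the marginal laws, taken in $L^p$ over time, is at least $c\,n^{-(2\alpha-1+\beta/p)/(1-\beta)}$. This order is attained when the noise is exactly stable with jumps of both signs and the feedback is smooth and uniformly mixed. We deduce a control problem, satisfying the hypotheses of the approximation theorem of Lu and Wang, whose values under a switching budget converge at the exact rate $n^{-(4\alpha-2+\beta)/(1-\beta)}$.
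\end{abstract}
\end{frontmatter}

\section{Introduction}
A McKean--Vlasov equation describes a typical member of a large interacting population, so its coefficients depend on the law of the solution \cite{McKean,Sznitman}. When such an equation is controlled and the velocities do not form a convex set, one passes to relaxed controls, which choose a probability distribution over the actions at each instant. Compactness then gives an optimizer, and the chattering lemma approximates it by rapidly switching strict controls \cite{EKNJ,Lacker}.

Lu and Wang \cite{LW} recently carried out this programme for equations on the half-line with both reflection and Poisson jumps. Their Theorem 3.2 shows that the cost of any relaxed control is a limit of costs of strict controls. It does not say how often these controls have to switch.

Quantitative results are known in other settings. For deterministic systems, rounding a relaxed control on a grid of $n$ cells gives an error $O(1/n)$ \cite{SBD}; see also \cite{KMU}, and \cite{CGPT} for penalization of the total variation. For diffusions, piecewise constant policies are analysed in \cite{Krylov,JPR}, and sampling a smooth relaxed feedback on a grid has weak order one \cite{JOZ}. The cost of holding actions fixed in jump control is studied in \cite{Zhong}. Estimates on a grid do not determine the best use of a switching budget, because the switches may be concentrated where they are needed. The zig-zag sampler, for example, maintains a prescribed density exactly, by reversing its velocity at a rate given by the logarithmic derivative of that density \cite{BFR}. To our knowledge, the best rate under a switching budget has not been determined for a reflected equation with jumps.

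We show that reflection and jumps together create an obstruction, and we compute its size. Suppose that the small jumps are those of an $\alpha$-stable process $Z$ with upward jumps, $1<\alpha<2$, and put
\begin{equation}\label{eq:kappa}
\beta=\alpha\,\Prob(Z_1>0)<1,\qquad \kappa_p=\frac{2\alpha-1+\beta/p}{1-\beta},\qquad 1\le p<\infty .
\end{equation}
It is known that the reflected stable process has a density of order $x^{\beta-1}$ near the origin \cite{Bingham,DS}. The exponent $\kappa_p$ has the following heuristic explanation. Maintaining this density down to the scale $\eps$ takes about $\eps^{\beta-1}$ switches. Below that scale the drift is weaker than the noise by a factor $\eps^{\alpha-1}$, and the first-order effects of the two actions cancel. Hence a mass $\eps^\beta$ is displaced by $\eps\cdot\eps^{2(\alpha-1)}$.

Our results concern two actions and additive noise. First, Theorem \ref{thm:lower} gives the lower bound $c\,n^{-\kappa_p}$ for every Lipschitz relaxed feedback that is mixed at the boundary. It holds against all strict controls, including randomized and path-dependent ones. It allows any initial state, a bounded Lipschitz mean-field drift, and truncated or tempered stable noise. Second, Theorem \ref{thm:upper} attains this order for stable noise with jumps of both signs and every smooth, uniformly mixed feedback. Since $\kappa_p>1$, these controls converge faster than the first-order rates quoted above. Finally, Corollary \ref{cor:value} transfers both bounds to optimal control problems within the hypotheses of \cite{LW}. For the equal mixture with no other drift, the obstruction disappears if the reflection is removed or the noise is Brownian (Remark \ref{rem:contrast}).

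Section 2 formulates the problem. Section 3 contains the results and their proofs. The appendix states the classical facts that we use.

\section{Preliminaries and Problem Formulation}
Fix $T>0$, an initial state $x_0\ge0$ and $1\le p<\infty$. We write $\cL_X$ for the law of $X$, $W_p$ for the Wasserstein distance with values in $[0,\infty]$, and $\|\cdot\|$ for the total variation norm of a measure.

\subsection{The Skorokhod Reflection Problem}
For a c\`adl\`ag path $Y$ with $Y_0\ge0$, the reflected path and the regulator are
\begin{equation}\label{eq:Gamma}
\Gamma(Y)_t=\max\Big\{Y_t,\ \sup_{s\le t}(Y_t-Y_s)\Big\},\qquad K=\Gamma(Y)-Y .
\end{equation}
The map $\Gamma$ is $2$-Lipschitz in the uniform norm. If $Y-Y'$ is nonnegative and nondecreasing, then $\Gamma(Y)\ge\Gamma(Y')$. A jump $z$ of $Y$ moves the reflected path from $x$ to $(x+z)^+$.

\subsection{The Jump Noise}
Let $1<\alpha<2$, $c_+>0$ and $c_-\ge0$. Let $Z$ be the centred stable process with L\'evy measure and generator
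\begin{gather*}
\nu_\alpha(dz)=(c_+\1_{\{z>0\}}+c_-\1_{\{z<0\}})|z|^{-1-\alpha}dz,\\
\cA_\alpha\phi(x)=\int[\phi(x+z)-\phi(x)-z\phi'(x)]\,\nu_\alpha(dz).
\end{gather*}
The number $\beta$ in \eqref{eq:kappa} lies in $[\alpha-1,1)$, and $\beta>\alpha-1$ exactly when $c_->0$ \cite[Chapter VIII]{Bertoin}. The driving noise $L$ is a L\'evy process with L\'evy measure $\nu$ and no Gaussian part.

\subsection{Strict and Relaxed Controls}
The action set is $A=\{-1,1\}$. As in \cite{LW}, the filtered probability space is part of the control.

\begin{definition}[Strict control and number of switches]
A strict control is a progressively measurable $A$-valued process $u$ on a filtered space, satisfying the usual conditions, on which $L$ is a L\'evy process. Its state solves
\begin{equation}\label{eq:state}
X^u=\Gamma\Big(x_0+\int_0^\cdot\big[b(s,X^u_s,\cL_{X^u_s})+u_s\big]ds+L\Big).
\end{equation}
The number of switches $S(u)$ is half the essential total variation of $u$ on $(0,T)$. When it is finite, we take $u$ to be right-continuous.
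\end{definition}

A relaxed feedback gives the actions $\pm1$ the probabilities $\frac12(1\pm v(t,X_t))$, where $v$ takes values in $[-1,1]$. Its state $X$ solves \eqref{eq:state} with $v(s,X_s)$ in place of $u_s$. We fix such a feedback and write $\mu_t=\cL_{X_t}$.

\subsection{Basic Assumptions}
\begin{assumption}[Noise]
We have $\int|z|\,|\nu-\nu_\alpha|(dz)<\infty$, and the generator of $L$ is $\cA=\cA_\alpha+\cJ$, where
\[
\cJ\phi(x)=\int[\phi(x+z)-\phi(x)]\,(\nu-\nu_\alpha)(dz).
\]
\end{assumption}
The second requirement only fixes a constant drift, which could be moved into $b$. Examples are $\nu=\nu_\alpha$, $\nu=\1_{\{|z|\le1\}}\nu_\alpha$ and $\nu=e^{-|z|}\nu_\alpha$.

\begin{assumption}[Drift]
The function $b(t,x,\mu)$ is bounded and continuous. It is Lipschitz in $(x,\mu)$, uniformly in $t$, for the distance $|x-x'|+W_1(\mu,\mu')$.
\end{assumption}

\begin{assumption}[Feedback]
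The function $v$ is Lipschitz in $(t,x)$, and $|v(t,0)|<1$ for some $t$.
\end{assumption}

The last assumption is used only for the upper bound.

\begin{assumption}[Stable noise and smooth mixing]
We have $\nu=\nu_\alpha$, $c_->0$, $v\in C_b^{1,2}([0,T]\times\Rp)$ and $\sup|v|<1$.
\end{assumption}

\subsection{The Approximation Problem}
Under (B.1)--(B.3), the state equations have unique solutions, by Picard iteration in the norm $\E\sup_t|\cdot|$. The flow $t\mapsto\mu_t$ is $W_1$-continuous. Define
\[
\cW_p(u)=\Big(\int_0^TW_p^p(\cL_{X^u_t},\mu_t)\,dt\Big)^{1/p},\qquad
e_p(n)=\inf\{\cW_p(u):\ u\text{ strict},\ \E S(u)\le n\}.
\]
From now on, $b$ without a measure argument means $b(t,x,\mu_t)$. We write $\mu$ for the measure $\mu_t(dx)\,dt$, and $\la\mu,\phi\ra$ for the integral of $\phi$ against it. Positive constants $c,C$ may depend on the data and on $p$, but not on $n$, $u$ or the small parameter $\eps$.

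\section{Main Results and Proofs}
We first show that a bounded control cannot change the order of the time spent near the boundary.

\begin{lemma}[Time near the boundary]\label{lem:mass}
Assume \textnormal{(B.1)}. Let $X'=\Gamma(x_0+\int_0^\cdot a_s\,ds+L)$, where $a$ is progressively measurable and $|a|\le M$. For every nonempty open interval $I\subset(0,T)$,
\[
\int_0^T\Prob(X'_t\le r)\,dt\le Cr^\beta\quad(r>0),\qquad
\int_I\Prob(X'_t\le r)\,dt\ge c_I\,r^\beta\quad(0<r\le1).
\]
The constants depend on $a$ only through $M$. In particular, for $s>\beta$,
\begin{equation}\label{eq:mass}
\E\int_0^T(1+X'_t/\eps)^{-s}\,dt\le C_s\,\eps^\beta\qquad(\eps>0).
\end{equation}
\end{lemma}

\begin{proof}
Let $Y_t=L_t\pm Mt$. By sharing the jumps of intensity $\nu\wedge\nu_\alpha$, we can couple $Y$ and $Z$ so that $\E|Y_t-Z_t|\le Ct$. The density of $Z_t$ is at most $Ct^{-1/\alpha}$. Hence
\[
\sup_y|\Prob(Y_t\le y)-\Prob(Z_t\le y)|\le C\inf_{d>0}\big(t/d+d\,t^{-1/\alpha}\big)\le Ct^{(1-1/\alpha)/2}.
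\]
By scaling, $\E(1-e^{-\lambda Z_t^+})$ is both $O(\lambda t^{1/\alpha})$ and $\beta/\alpha+O(\lambda^{-1}t^{-1/\alpha})$.

Let $\overline Y$ be the supremum of $Y$ up to an independent exponential time of mean one. Splitting the integral in \eqref{eq:spitzer} at $t=\lambda^{-\alpha}$ gives $\E e^{-\lambda\overline Y}\asymp\lambda^{-\beta}$ for $\lambda\ge1$. Markov's inequality yields $\Prob(\overline Y\le r)\le Cr^\beta$. Consequently
\[
c\lambda^{-\beta}\le\Prob(\overline Y\le r)+C\lambda^{-\beta}\int_{\lambda r}^\infty e^{-y}y^\beta\,dy .
\]
Taking $\lambda r$ to be a large constant gives $\Prob(\overline Y\le r)\ge cr^\beta$ for $r\le1$. By Lemma \ref{lem:fluct}, $\Prob(\Gamma(Y)_t\le r)=\Prob(\sup_{s\le t}Y_s\le r)$, which is nonincreasing in $t$. Its integral over any fixed interval $(0,t_0)$ is therefore of order $r^\beta$ for $r\le1$.

The upper bound follows because $X'\ge\Gamma(L-M\,\cdot)$. For the lower bound, use $X'\le\Gamma(x_0+L+M\,\cdot)$. The increments of $L$ are unbounded below, since $L$ has infinite variation. So the dominating process visits $0$ during the first half of $I$ with positive probability, and we apply the strong Markov property at that visit. Finally, \eqref{eq:mass} follows by integration by parts.
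\end{proof}

\subsection{A Lower Bound for All Strict Controls}
\begin{theorem}[Lower bound]\label{thm:lower}
Under \textnormal{(B.1)--(B.3)}, there is $c>0$ such that
\[
e_p(n)\ge c\,n^{-\kappa_p}\qquad\text{for all }n\ge1 .
\]
\end{theorem}

\begin{proof}
Let $\E S(u)\le n$, and put
\[
\wt\mu_t=\cL_{X^u_t},\qquad \wt m_t(dx)=\E[u_t;X^u_t\in dx],\qquad \wt b(t,x)=b(t,x,\wt\mu_t).
\]
Also put $m=v\mu$ and $\cG=\partial_t+\cA$.

\emph{Step 1: two identities.} Consider test functions in $C_b^{1,2}$ that vanish near $t=0$ and $t=T$ and do not depend on $x$ for $x\le0$. Neither the continuous part nor the jumps of the regulator contribute to It\^o's formula for such a function $\phi$. Thus
\begin{equation}\label{eq:forward}
\la\wt\mu,\cG\phi+\wt b\phi_x\ra+\la\wt m,\phi_x\ra=0,\qquad
\la\mu,\cG\phi+b\phi_x\ra+\la m,\phi_x\ra=0 .
\end{equation}
By approximation, Lipschitz dependence on time suffices. For a test function $\chi$, set
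\[
\wt D=\la\wt m,\cG\chi+\wt b\chi_x\ra+\la\wt\mu,\chi_x\ra,\qquad
D=\la m,\cG\chi+b\chi_x\ra+\la\mu,\chi_x\ra .
\]
We have $d(u_t\chi(t,X_t^u))=u_{t-}\,d\chi(t,X^u_t)+\chi(t,X^u_t)\,du_t$ and $u_t^2=1$. Taking expectations gives
\begin{equation}\label{eq:budget}
|\wt D|\le 2n\sup|\chi| .
\end{equation}
We shall choose $\chi$ so that $D$ is large, while $\wt D-D$ is controlled by $\cW_p(u)$.

\emph{Step 2: choice of $\chi$.} Write $v_0(t)=v(t,0)$. Fix $0\le\eta\in C_c^\infty(0,T)$ with $\eta(1-v_0^2)\not\equiv0$. Call $\omega\in C_c^\infty(0,\infty)$ admissible if
\begin{equation}\label{eq:moments}
\int\omega(y)y^{-1-\alpha}dy=\int\omega(y)y^{-2-\alpha}dy=0 .
\end{equation}
Define measures on $\Rp$ by
\[
\pi_\eps([0,y])=\eps^{-\beta}\int_0^T\eta\,(1-v_0^2)\,\mu_t([0,\eps y])\,dt .
\]
By Lemma \ref{lem:mass}, they are vaguely precompact. Their limit points as $\eps\to0$ lie in the compact set of measures $\pi$ with $cy^\beta\le\pi([0,y])\le Cy^\beta$ for all $y$.

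For each such $\pi$, some admissible $\omega$ has $\pi(\omega')\ne0$. Otherwise the distributional derivative of $\pi$ on $(0,\infty)$ would be a linear combination of $y^{-1-\alpha}$ and $y^{-2-\alpha}$. Then $\pi$ would have a density $a_0+a_1y^{-\alpha}+a_2y^{-1-\alpha}$. Finiteness near $0$ forces $a_1=a_2=0$, and this contradicts $\beta<1$.

By compactness, there is a finite family of admissible functions such that, for every small $\eps$, one of them satisfies $|\pi_\eps(\omega')|\ge c_0>0$. For this $\omega$, put $\chi(t,x)=\eta(t)\omega(x/\eps)$. Then
\begin{equation}\label{eq:large}
|\la\mu,(1-v_0^2)\chi_x\ra|\ge c_0\,\eps^{\beta-1}.
\end{equation}

\emph{Step 3: $D$ is large.} By Lemma \ref{lem:mass},
\[
\eps^{1-\beta}\la\mu+\wt\mu,|\chi(\cdot,\cdot+z)-\chi|\ra\le C\eps^{1-\beta}\min(|z|/\eps,1)(\eps+|z|)^\beta .
\]
The right side is at most $C|z|$, and it tends to $0$ for fixed $z$. Dominated convergence gives, uniformly in $u$,
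\begin{equation}\label{eq:J}
\la\mu+\wt\mu,|\cJ\chi|\ra=o(\eps^{\beta-1}).
\end{equation}
Subtract from $D$ the second identity of \eqref{eq:forward} with $\phi=v_0\chi$. This gives
\[
D=\la\mu,(1-v_0^2)\chi_x\ra+\big\la\mu,\ (v-v_0)\big(\cG\chi+(b-v_0)\chi_x\big)-v_0'\chi\big\ra .
\]
Here $|v-v_0|\le C(x\wedge1)$ and $|\cA_\alpha\chi|\le C\eps^{-\alpha}(1+x/\eps)^{-1-\alpha}$. By \eqref{eq:mass} and \eqref{eq:J}, the last bracket is $O(1+\eps^{1-\alpha+\beta})+o(\eps^{\beta-1})$. So \eqref{eq:large} gives, for small $\eps$,
\begin{equation}\label{eq:D}
|D|\ge\tfrac12c_0\,\eps^{\beta-1}.
\end{equation}

\emph{Step 4: elimination of $\wt m$.} Fix a smooth function $b_*(t)$ with $|b_*(t)-b(t,0)|\le\delta$, and put $E=\cJ\chi+(b-b_*)\chi_x$. By Lemma \ref{lem:mass} and \eqref{eq:J}, we can fix $\delta$ so small that
\begin{equation}\label{eq:E}
\la\mu+\wt\mu,|E|\ra\le\tfrac14c_0\,\eps^{\beta-1}
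\end{equation}
for small $\eps$. Define
\[
\psi=\1_{\{x>0\}}(\partial_t+\cA_\alpha+b_*\partial_x)\chi,\qquad \phi(t,x)=\int_0^x\psi(t,y)\,dy .
\]
Near the origin, $\cA_\alpha\omega(y)=c_+\int\omega(s)(s-y)^{-1-\alpha}ds$. By \eqref{eq:moments}, this function and its derivative vanish at $0$. Hence $\psi(t,\cdot)\in C^{1,1}(\R)$, and
\begin{equation}\label{eq:psi}
|\psi|+|\psi_t|+\eps|\psi_x|+\eps^2|\psi_{xx}|\le C\eps^{-\alpha}(1+|x|/\eps)^{-1-\alpha}.
\end{equation}
In particular, $\phi$ is a test function. Since $\cG\chi+b\chi_x=\psi+E$ on $\Rp$, the identities \eqref{eq:forward} give
\begin{equation}\label{eq:difference}
\wt D-D=-\la\wt\mu-\mu,F\ra+\la\wt m-m,E\ra+\la\wt m,(\wt b-b)\chi_x\ra-\la\wt\mu,(\wt b-b)\psi\ra,
\end{equation}
where $F=\cG\phi+b\psi-\chi_x$. By (B.2), the last two terms are bounded by $C\eps^{-\alpha}\cW_p(u)$.

For $x\ge0$, estimate \eqref{eq:psi} implies
\[
|F|\le C\eps^{1-2\alpha},\qquad |F_x|\le\frac{C\eps^{1-2\alpha}}{\eps+x}.
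\]
For the terms $\cA_\alpha\phi$ and $\cA_\alpha\psi$, this follows by splitting the jump integral at $|z|=\eps$. For $\cJ\psi$, splitting at $|z|=(\eps+x)/2$ gives the smaller bound $C\eps^{-\alpha}/(\eps+x)$. The other terms are immediate because $\alpha>1$. Therefore
\begin{equation}\label{eq:slope}
|F(t,x)-F(t,y)|\le C\eps^{1-2\alpha}\,\frac{|x-y|}{\eps+\max(x,y)} .
\end{equation}
Integrate this against the monotone couplings of $\mu_t$ and $\wt\mu_t$. With $p'$ conjugate to $p$, H\"older's inequality and \eqref{eq:mass} give
\begin{equation}\label{eq:holder}
|\la\wt\mu-\mu,F\ra|\le C\eps^{1-2\alpha}\big\|(\eps+x)^{-1}\big\|_{L^{p'}(\mu)}\cW_p(u)
\le C\eps^{-2\alpha+\beta-\beta/p}\,\cW_p(u).
\end{equation}

\emph{Step 5: conclusion.} Combining \eqref{eq:budget}, \eqref{eq:D}, \eqref{eq:E}, \eqref{eq:difference} and \eqref{eq:holder}, we find
\[
\tfrac14c_0\,\eps^{\beta-1}\le Cn+C\eps^{-2\alpha+\beta-\beta/p}\,\cW_p(u)
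\]
for all small $\eps$. Choose $\eps^{\beta-1}$ to be a large fixed multiple of $n$. Then $\cW_p(u)\ge c\,\eps^{2\alpha-1+\beta/p}\ge c\,n^{-\kappa_p}$.
\end{proof}

\subsection{Estimates for the Reflected Stable Process}
In this subsection and the next we assume (B.1)--(B.4), so that $L=Z$.

Let $h_t$ be the density of $Z_t$, and $g_t$ that of $\sup_{s\le t}Z_s$. Let $\tau$ be the exit time of $x+Z$ from $(0,\infty)$. The process killed at $\tau$ has transition density $h^D_t(x,y)$ and semigroup $H^D_t$. The reflected process $\Gamma(x+Z)$ has transition density $P_t(x,y)$ and semigroup $P_t$. The strong Markov property gives
\begin{align}
h_t(y-x)&=h^D_t(x,y)+\E[h_{t-\tau}(y-x-Z_\tau);\tau<t],\label{eq:hunt}\\
P_t(x,y)&=h^D_t(x,y)+\E[g_{t-\tau}(y);\tau<t].\label{eq:renewal}
\end{align}
Differentiating \eqref{eq:Gamma} in the initial point gives $(P_t\varphi)'=H^D_t\varphi'$ for $\varphi\in C_c^\infty(\R)$.

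The next lemma bounds the gradient of the killed kernel by the reflected kernel. For related gradient bounds in the symmetric case, see \cite{KR}.

\begin{lemma}[Kernel estimates]\label{lem:kernel}
The function $h^D_t(x,\cdot)$ is absolutely continuous and vanishes at $0+$. Moreover,
\begin{equation}\label{eq:kernel}
|\partial_yh^D_t(x,y)|\le Ct^{-1/\alpha}P_t(x,y),\qquad
P_t(x,y+z)\le CP_t(x,y)\quad(0\le z\le t^{1/\alpha}).
\end{equation}
\end{lemma}

\begin{proof}
By scaling, take $t=1$. Put $\bar h(z)=(1+|z|)^{-1-\alpha}$. Lemma \ref{lem:stable} gives $h_s(y+z)+g_s(y+z)\le Cg_s(y)$ for $s,y>0$ and $z\ge0$. Comparing \eqref{eq:hunt} with \eqref{eq:renewal} gives the first of the bounds
\begin{equation}\label{eq:Plower}
P_1(x,y)\ge c\,\bar h(y-x),\qquad P_1(x,y)\ge c\,(1+x)^{-\alpha}y^{\beta-1}\quad(y\le1).
\end{equation}
The second follows from \eqref{eq:renewal} and $\Prob(\tau<1/2)\ge c(1+x)^{-\alpha}$. Since $h^D_1(x,y+z)\le C\bar h(y-x)$ for $0\le z\le1$, the second assertion of \eqref{eq:kernel} now follows from \eqref{eq:renewal}.

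Differentiate \eqref{eq:hunt}, and the same formula for $-Z$, using $|h_s'(z)|\le Ch_s(z)/(s^{1/\alpha}+|z|)$. This gives
\begin{equation}\label{eq:interior}
|\partial_yh^D_1(x,y)|\le C(1+y^{-1})\bar h(y-x),\qquad |\partial_xh^D_1(x,y)|\le C(1+x^{-1})\bar h(y-x).
\end{equation}
Together with \eqref{eq:Plower}, this proves the gradient bound for $y\ge1$.

Let $y<1$. We claim that
\begin{equation}\label{eq:decay}
h^D_{1/2}(z,y)\le Cy^\beta\,\bar h(z).
\end{equation}
As a function of $z$, the left side is the density of $\widehat Z=y-Z$ killed at its exit time $\widehat\tau$ from $(0,\infty)$. Lemma \ref{lem:stable} gives $\Prob(\widehat\tau>s)\le Cy^\beta s^{-\beta/\alpha}$. For $z\le4$, the Markov property at time $1/4$ proves the claim.

For $z>4$, use the strong Markov property at the exit time $\sigma$ of $\widehat Z$ from $(0,2)$. Exits into $[2,3]$ contribute at most $C\bar h(z)\Prob(\widehat Z_\sigma\ge2)$. This probability is at most $C\Prob(\widehat\tau>1)$, because from any level above $2$ the process survives for a unit of time with probability bounded below. By the compensation formula, exits into $(3,\infty)$ contribute at most
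\[
C\,\E[\widehat\tau\wedge1]\,\sup_{s\le1}\int_3^\infty w^{-1-\alpha}h_s(w-z)\,dw\le Cy^\beta\bar h(z).
\]
This proves \eqref{eq:decay}, and hence also the vanishing at $0+$.

For $\lambda$ near $1$, scaling and the semigroup property give
\[
h^D_1(x,\lambda y)=\int_0^\infty h^D_{s}(x,\lambda z)\,h^D_{1/2}(z,y)\,dz,\qquad s=1-\lambda^\alpha/2 .
\]
The first factor equals $s^{-1/\alpha}h_1^D(s^{-1/\alpha}x,s^{-1/\alpha}\lambda z)$. By \eqref{eq:interior}, it is Lipschitz in $\lambda$ on $|\lambda-1|\le c/(1+x)$, with constant $C(1+x+z)\bar h(z-x)$. Therefore
\[
y\,|\partial_yh^D_1(x,y)|\le Cy^\beta\int_0^\infty(1+x+z)\bar h(z-x)\bar h(z)\,dz\le Cy^\beta(1+x)^{-\alpha}.
\]
The second bound in \eqref{eq:Plower} finishes the proof.
\end{proof}

We add a drift by a perturbation series, as Bogdan and Jakubowski \cite{BJ} do on the whole space.

\begin{lemma}[Adding a drift]\label{lem:drift}
Let $a(t,x)$ be bounded, continuous and uniformly Lipschitz in $x$. Let $X^a$ be the reflected process with drift $a$, and $P^a_{s,t}$ its transition kernel. For $\varphi\in C_c^\infty(\R)$, the process
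\begin{equation}\label{eq:mart}
P_{t-s}\varphi(X^a_s)-\int_0^sa(r,X^a_r)\,H^D_{t-r}\varphi'(X^a_r)\,dr,\qquad s\le t,
\end{equation}
is a martingale. The kernel has a density, and for $0\le s<t\le T$,
\begin{equation}\label{eq:compare}
|P^a_{s,t}-P_{t-s}|\le C(t-s)^{1-1/\alpha}P_{t-s},\qquad P^a_{s,t}\ge cP_{t-s}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Xi_s$ be the state at time $t$ when the drift is turned off after time $s$. Then $s\mapsto\Xi_s$ is Lipschitz, and $\E[\varphi(\Xi_s)\mid\mathcal F_s]=P_{t-s}\varphi(X^a_s)$. Consider the quantity $X^a_s+\inf_{s\le r\le t}(Z_r-Z_s)$, which is almost surely nonzero for each $s<t$. By \eqref{eq:Gamma}, for almost every $s$ the right derivative of $\Xi_s$ is $a(s,X^a_s)$ if this quantity is positive, and $0$ if it is negative. Integrating and conditioning proves the martingale property.

Starting from an arbitrary time and state, we obtain
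\begin{equation}\label{eq:duhamel}
P^a_{s,t}(x,y)=P_{t-s}(x,y)-\int_s^t\!\!\int P^a_{s,r}(x,dz)\,a(r,z)\,\partial_yh^D_{t-r}(z,y)\,dr .
\end{equation}
Iterate this identity, and put $d=1-1/\alpha$. By \eqref{eq:kernel} and the semigroup property, the $k$th term is at most $C^k(t-s)^{kd}(k!)^{-d}P_{t-s}(x,y)$. The remainder tends to $0$ in total variation for the same reason. This proves the first estimate. The second follows for small $t-s$, and then in general by the Chapman--Kolmogorov equation.
\end{proof}

Put $\rho^0_t=P_t(x_0,\cdot)$. Functions on $(0,T)\times(0,\infty)$ that represent densities are extended by zero to $x\le0$. For such a function $F$, for $\theta\ge0$, and for a finite signed measure $\vartheta$ on $[0,T)\times\Rp$, define
\begin{gather*}
R_\theta F(t,y)=\int_0^t\!\!\int e^{-\theta(t-s)}F(s,x)\,h^D_{t-s}(x,y)\,dx\,ds,\qquad Q_\theta F=\partial_yR_\theta F,\\
U\vartheta(t,y)=\int_{[0,t)\times\Rp}P_{t-s}(x,y)\,\vartheta(ds,dx).
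\end{gather*}
We use the three quantities
\[
|F|_1=\iint|F|\,dx\,dt,\qquad |F|_\infty=\operatorname*{ess\,sup}\frac{|F|}{\rho^0},\qquad |F|_*=\inf\{\|\vartheta\|:F=U\vartheta\}.
\]
The bound $h^D\le P$, estimate \eqref{eq:kernel} and the semigroup property give, for $\theta>0$ and $i\in\{1,\infty\}$,
\begin{equation}\label{eq:norms}
|R_\theta F|_i\le\theta^{-1}|F|_i,\qquad |Q_\theta F|_i\le C\theta^{1/\alpha-1}|F|_i .
\end{equation}
We also have
\begin{equation}\label{eq:rules}
R_\theta F=R_0(F-\theta R_\theta F),\qquad Q_0F=U(\partial_xF),\qquad |R_0F|_*\le2|F|_1 .
\end{equation}
The first relation is the resolvent identity. The second holds whenever $F$ is integrable and $\partial_xF$, including its part at $x=0$, is a finite measure. It follows from $(P_t\varphi)'=H_t^D\varphi'$. The third follows from \eqref{eq:renewal}, because $g_t=P_t(0,\cdot)$.

Apply Lemma \ref{lem:drift} with $a=b+v$. It shows that $\mu_t$ has a density $\rho_t$, and that
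\begin{equation}\label{eq:rho}
\rho+Q_0\big((b+v)\rho\big)=\rho^0,\qquad c\rho^0\le\rho\le C\rho^0 .
\end{equation}

\begin{lemma}[Regularity of the relaxed law]\label{lem:regularity}
For $|z|\le1$,
\begin{equation}\label{eq:translation}
\int_0^T\|\rho_t(\cdot+z)-\rho_t\|_{L^1(\R)}\,dt\le C|z|^\beta .
\end{equation}
Moreover,
\begin{equation}\label{eq:commutator}
\big|v\rho+Q_0\big(v(b+v)\rho\big)\big|_*<\infty .
\end{equation}
\end{lemma}

\begin{proof}
Put $a=b+v$ and $\gamma=1+\beta-\alpha\in(0,1)$. In It\^o's formula for $\phi(t,X_t)$, the jumps of the regulator have mean contribution $\la k,\phi_x\ra$, where
\[
k_t(y)=\1_{\{y<0\}}\,\frac{c_-}{\alpha}\int\rho_t(x)(x-y)^{-\alpha}dx .
\]
The integral of $k$ is at most $\E K_T<\infty$.

The continuous part $K^c$ of the regulator vanishes. Indeed, apply It\^o's formula to $r\varphi(x/r)$, where $\varphi\in C_c^\infty(\R)$ and $\varphi'(0)=1$, and let $r\to0$. By \eqref{eq:mass}, the generator term is $O(r^\gamma)$ and the drift term is $O(r^\beta)$. The endpoint terms and the term involving $k$ also tend to $0$. Hence $\E K^c_T=0$.

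Testing with the free stable semigroup now gives
\begin{equation}\label{eq:free}
\rho_t=h_t(\cdot-x_0)-\int_0^th'_{t-s}*(a\rho_s+k_s)\,ds .
\end{equation}
Write $\Delta_zF=F(\cdot+z)-F$. Each $k_t$ is increasing on $(-\infty,0)$, and $\int_0^Tk_t(y)\,dt\le C|y|^{\beta-\alpha}$ by \eqref{eq:mass}. Hence $\int_0^T\|\Delta_zk_t\|_{L^1}dt\le C|z|^\gamma$ for every $z$. Since $\int h_r''=0$, it follows that
\[
\int_0^T\|h_r''*k_t\|_{L^1}\,dt\le C\int|h_r''(y)|\,|y|^\gamma dy=Cr^{(\gamma-2)/\alpha}.
\]
The contribution of $k$ to the left side of \eqref{eq:translation} is therefore at most
\[
C\int_0^\infty\min\big(r^{-1/\alpha}|z|^\gamma,\ |z|\,r^{(\gamma-2)/\alpha}\big)\,dr=C|z|^\beta .
\]
The integral converges because $\beta<1<\alpha$. Let $\Omega=\int_0^Te^{-\lambda t}\|\Delta_z\rho_t\|_{L^1}dt$. Since $a$ is bounded and Lipschitz in $x$, \eqref{eq:free} gives
\[
\Omega\le C|z|^\beta+C\lambda^{1/\alpha-1}(\Omega+|z|).
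\]
Choosing a large fixed $\lambda$ proves \eqref{eq:translation}.

By It\^o's formula, $v(s,X_s)$ is the sum of $v(0,x_0)$, a purely discontinuous martingale, and a continuous process $B$ of integrable variation. Multiply it by $\Phi_s(X_s)$, where $\Phi_s=P_{t-s}\varphi$, and use \eqref{eq:mart}. Extend $v$ and $\Phi_s$ to $x<0$ by their values at $0$. The product rule gives
\begin{align*}
\E[v(t,X_t)\varphi(X_t)]&-\int_0^t\!\!\int va\rho_s\,H^D_{t-s}\varphi'\,dx\,ds\\
&=v(0,x_0)\Phi_0(x_0)+\E\int_0^t\Phi_s(X_s)\,dB_s
+\int_0^t\!\!\iint\rho_s\,\Delta_zv\,\Delta_z\Phi_s\,dx\,\nu(dz)\,ds .
\end{align*}
To prove \eqref{eq:commutator}, we must write the right side as the integral of $\Phi$, over times before $t$, against a fixed finite measure. The first two terms already have this form.

In the third term, move the difference from $\Phi_s$ to $\rho_s\Delta_zv$. For $|z|\le1$, the second difference of $v$ with step $z$ is $O(z^2)$ where $x>|z|$, and $O(|z|)$ elsewhere. By \eqref{eq:translation} and Lemma \ref{lem:mass},
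\[
\int_0^T\|\Delta_{-z}(\rho_s\Delta_zv)\|_{L^1}\,ds\le C\min(|z|^{1+\beta},1).
\]
This is $\nu$-integrable because $1+\beta>\alpha$. Pushing the resulting measure forward by $x\mapsto x^+$ completes the proof.
\end{proof}

\subsection{Strict Controls That Attain the Lower Bound}
We first turn a solution of the forward equations for the state and the action into a strict control. This is an elementary superposition argument. A general theory of forward equations with singular terms is given in \cite{KS}.

\begin{lemma}[From densities to strict controls]\label{lem:realize}
Let $\wt\rho$ and $\wt m$ be integrable, with $|\wt m|\le\wt\rho$. Suppose that
\begin{equation}\label{eq:system}
\wt\rho+Q_0(b\wt\rho+\wt m)=\rho^0,\qquad \wt m+Q_0(b\wt m+\wt\rho)=U\vartheta .
\end{equation}
Then $\wt\rho_t$ is a probability density for almost every $t$, and
\[
e_p(\|\vartheta\|)\le C\Big(\int_0^TW_p^p(\wt\rho_t,\mu_t)\,dt\Big)^{1/p}.
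\]
\end{lemma}

\begin{proof}
The first assertion holds because $Q_0F$ has zero spatial integral. The functions $\rho^\pm=(\wt\rho\pm\wt m)/2$ are nonnegative and satisfy
\[
\rho^\pm+Q_0\big((b\pm1)\rho^\pm\big)=\tfrac12(\rho^0\pm U\vartheta).
\]
This Volterra equation has at most one integrable solution, as one sees from \eqref{eq:norms} after multiplying by $e^{-\theta t}$ with $\theta$ large. By \eqref{eq:duhamel}, for $t$ in a set $\mathcal T$ of full measure,
\[
\rho^\pm_t=\tfrac12P^{b\pm1}_{0,t}(x_0,\cdot)\pm\tfrac12\int_{[0,t)\times\Rp}P^{b\pm1}_{s,t}(x,\cdot)\,\vartheta(ds,dx).
\]
Let $\pi_t$ be the law on $\Rp\times A$ with components $\rho_t^\pm$. Add $0$ to $\mathcal T$, with $\pi_0=\delta_{x_0}\otimes\frac12(\delta_{-1}+\delta_1)$. Let $\mathbf P_{s,t}$ evolve the state and the action while the action is held fixed. Write $\vartheta_{s,t}=|\vartheta|([s,t)\times\Rp)$. For $s<t$ in $\mathcal T$, the last display and \eqref{eq:compare} give
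\begin{equation}\label{eq:step}
\|\pi_t-\pi_s\mathbf P_{s,t}\|\le\vartheta_{s,t},\qquad
\|(\pi_t-\pi_s\mathbf P_{s,t})(\cdot\times A)\|\le C(t-s)^{1-1/\alpha}\vartheta_{s,t}.
\end{equation}

Take a partition of $[0,T]$ of mesh $\ell$, with its points $t_i<T$ in $\mathcal T$. Put $\pi_i'=\pi_{t_{i-1}}\mathbf P_{t_{i-1},t_i}$. Let $\pi_i''$ have the state marginal of $\pi_i'$ and the conditional action law of $\pi_{t_i}$. Then $\|\pi_i''-\pi_{t_i}\|$ equals the distance between the state marginals of $\pi'_i$ and $\pi_{t_i}$.

We construct a pair $(\widehat X,u)$ with initial law $\pi_0$, where $\widehat X$ has the drift $b(t,\widehat X_t)+u_t$ and $u$ is constant between partition points. Initially every path is active. At time $t_i$, an active path takes two steps, using independent randomization.
\begin{enumerate}
\item It updates its action by the maximal coupling, given its state, of the conditional action laws of $\pi_i'$ and $\pi_i''$.
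\item It remains active with probability $d(\pi_i''\wedge\pi_{t_i})/d\pi_i''$, evaluated at its state and new action.
\end{enumerate}
Inactive paths never switch again.

By induction, the subprobability law of the active paths after these steps is at most $\pi_{t_i}$. The probability of a switch at $t_i$ is thus at most $\frac12\|\pi_i'-\pi_i''\|\le\vartheta_{t_{i-1},t_i}$. Hence $\E S(u)\le\|\vartheta\|$. Likewise, the probability of ever becoming inactive is at most
\[
\sum_i\|\pi_i''-\pi_{t_i}\|\le C\ell^{1-1/\alpha}\|\vartheta\| .
\]
By \eqref{eq:step}, the law of $\widehat X_t$ converges to $\wt\rho_t$ in total variation as $\ell\to0$, for every positive $t\in\mathcal T$.

The quantile functions of $\widehat X_t$ and $X_t$ differ by at most $C$, since the two processes have bounded drifts and can be driven by the same noise. Bounded convergence therefore gives
\[
\int_0^TW_p^p(\cL_{\widehat X_t},\mu_t)\,dt\longrightarrow\int_0^TW_p^p(\wt\rho_t,\mu_t)\,dt .
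\]
Finally, let $X^u$ solve the McKean--Vlasov equation \eqref{eq:state} with this process $u$. Let $d(t)$ be the essential supremum of $\sup_{s\le t}|X_s^u-\widehat X_s|$, which is finite. By (B.2),
\[
d(t)\le C\int_0^t\big[d(s)+W_1(\cL_{\widehat X_s},\mu_s)\big]ds .
\]
Gronwall's lemma and the triangle inequality finish the proof.
\end{proof}

\begin{theorem}[Exact rate]\label{thm:upper}
Under \textnormal{(B.1)--(B.4)}, there are $c,C>0$ such that
\[
c\,n^{-\kappa_p}\le e_p(n)\le C\,n^{-\kappa_p}\qquad\text{for all }n\ge1 .
\]
\end{theorem}

\begin{proof}
Only the upper bound remains. Let $\eps$ be small, and put $\theta=\eps^{-\alpha}$.

\emph{Step 1: separating the singular part.} Define
\[
F_1(t,x)=\1_{\{t>\eps^\alpha,\,x>0\}}\,\frac{1-v(t,x)^2}{\eps}\int_0^\eps\rho_t(x+z)\,dz,\qquad F_2=(1-v^2)\rho-F_1 .
\]
Cutting off at $x=0$ does not increase the variation of a function that vanishes at $-\infty$. Hence \eqref{eq:translation}, \eqref{eq:rho} and the second estimate in \eqref{eq:kernel} give
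\begin{equation}\label{eq:split}
\|\partial_xF_1\|\le C\eps^{\beta-1},\qquad |F_2|_1\le C\eps^\beta,\qquad |F_2|_\infty\le C .
\end{equation}

\emph{Step 2: the correction.} By \eqref{eq:norms}, $Q_\theta$ has norm at most $C\eps^{\alpha-1}$ for both $|\cdot|_1$ and $|\cdot|_\infty$. A Neumann series therefore solves the system
\[
\xi=-Q_\theta(b\xi+j),\qquad j=-Q_\theta(bj+\xi+F_2).
\]
Put $w=-R_\theta(b\xi+j)$, so that $\xi=\partial_xw$. Then
\begin{equation}\label{eq:small}
|\xi|_i+|j|_i+\theta|w|_i\le C\eps^{\alpha-1}|F_2|_i,\qquad i\in\{1,\infty\}.
\end{equation}
Define
\[
\wt\rho=\rho+\xi,\qquad \wt m=v\rho+j+\theta w .
\]
Since $\sup|v|<1$, estimates \eqref{eq:rho} and \eqref{eq:small} give $|\wt m|\le\wt\rho$ and $\wt\rho\ge c\rho^0$ for small $\eps$. The resolvent identity gives $\xi=-Q_0(b\xi+j+\theta w)$. Together with \eqref{eq:rho}, this is the first equation of \eqref{eq:system}.

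\emph{Step 3: the number of switches.} Put $G=bj+\xi+F_2$. By \eqref{eq:rules},
\[
j+Q_0G=\theta\,Q_0R_\theta G=\theta\,U(Q_\theta G)=-\theta\,Uj .
\]
Therefore
\[
\wt m+Q_0(b\wt m+\wt\rho)=\big[v\rho+Q_0(v(b+v)\rho)\big]+Q_0F_1-\theta\,Uj+\theta w+\theta\,Q_0(bw).
\]
The bracket is controlled by \eqref{eq:commutator}. For the other terms, \eqref{eq:rules} gives
\begin{gather*}
|Q_0F_1|_*\le\|\partial_xF_1\|,\qquad |Uj|_*\le|j|_1,\\
|w|_*\le2|b\xi+j+\theta w|_1,\qquad |Q_0(bw)|_*\le C(|\xi|_1+|w|_1).
\end{gather*}
By \eqref{eq:split} and \eqref{eq:small}, the second equation of \eqref{eq:system} holds with
\[
\|\vartheta\|\le C\big(1+\eps^{\beta-1}+\theta\,\eps^{\alpha-1+\beta}\big)\le C\eps^{\beta-1}.
\]

\emph{Step 4: the error.} Fix $t$. For $0\le s\le1$, the probability density $\rho_t+s\,\partial_xw_t$ is comparable with $\rho_t^0$. As $s$ varies, its quantiles move with velocity $-w_t/(\rho_t+s\,\partial_xw_t)$. Jensen's inequality gives
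\[
W_p^p(\wt\rho_t,\rho_t)\le C\int|w_t|^p(\rho_t^0)^{1-p}\,dx .
\]
Integrating in time and using \eqref{eq:split} and \eqref{eq:small}, we obtain
\[
\int_0^TW_p^p(\wt\rho_t,\mu_t)\,dt\le C|w|_\infty^{p-1}|w|_1\le C\eps^{(2\alpha-1)p+\beta}.
\]
Lemma \ref{lem:realize} now gives $e_p(C\eps^{\beta-1})\le C\eps^{2\alpha-1+\beta/p}$. This proves the bound for large $n$. The remaining values of $n$ are covered because $\cW_p(u)\le C$ for every $u$.
\end{proof}

\begin{remark}[The roles of reflection and jumps]\label{rem:contrast}
The proof of Lemma \ref{lem:realize} uses the kernels only through \eqref{eq:duhamel} and the bound $\int|\partial_yh_t^D(x,y)|\,dy\le Ct^{-1/\alpha}$. Both hold for the stable process without reflection, where $h^D$ and $P$ are the free kernel. They also hold for reflected Brownian motion, with $\alpha=2$. In either case, take $b=v=0$. Then \eqref{eq:system} holds with $\wt\rho=\rho^0$, $\wt m=0$ and $\vartheta=\partial_x\rho^0$, and
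\[
\|\vartheta\|\le C\int_0^Tt^{-1/\alpha}dt<\infty .
\]
So $e_p(n)=0$ for all large $n$ in these two models. This is a time-dependent form of the zig-zag rule of \cite{BFR}.
\end{remark}

\subsection{Consequences for the Optimal Control Problem}
We return to the setting of \cite{LW}, with zero diffusion coefficient, reflection cost and terminal cost. In this case, assumptions (A.1)--(A.4) of that paper ask for the following:
\begin{itemize}
\item a compact action set;
\item a continuous drift of linear growth, Lipschitz in the state and in the law for $W_2$;
\item a jump coefficient that is continuous and Lipschitz in $L^2(\nu)$, with linear growth in $L^2(\nu)\cap L^4(\nu)$;
\item a continuous running cost of quadratic growth.
\end{itemize}
Let $V$ be the relaxed value, and let $V_n$ be the infimum of the cost over strict controls with $\E S(u)\le n$.

\begin{corollary}[Convergence of the values]\label{cor:value}
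Let $\kappa=(4\alpha-2+\beta)/(1-\beta)$.

\textnormal{(i)} Assume \textnormal{(B.1)--(B.3)} and $\int z^4\nu(dz)<\infty$. Equation \eqref{eq:state} with the running cost $W_2^2(\cL_{X^u_t},\mu_t)$ satisfies \textnormal{(A.1)--(A.4)}, and $V_n-V\ge c\,n^{-\kappa}$ for $n\ge1$.

\textnormal{(ii)} For every $\alpha\in(1,2)$ and $\beta\in(\alpha-1,1)$, there is a two-action problem satisfying \textnormal{(A.1)--(A.4)} for which the constant equal mixture is an optimal relaxed control and $V_n-V\asymp n^{-\kappa}$ for $n\ge1$.
\end{corollary}

\begin{proof}
(i) In the notation of \cite{LW}, the drift is $b+a+\E L_1$ and the jump coefficient is $z$. The flow $\mu_t$ is $W_2$-continuous, so all the assumptions hold. We have $V=0$ and $V_n=e_2(n)^2$, and Theorem \ref{thm:lower} applies.

(ii) Choose $c_\pm>0$ to give the required $\beta$, and take $L=Z$ and $b=v=0$. This noise has no second moment, so we change the coordinate. Let $\Theta=\operatorname{arsinh}$ and $Y^u=\Theta(X^u)$. By It\^o's formula, $Y^u$ solves a reflected equation with coefficients
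\[
b^Y(y,a)=a\Theta'(x)+\cA_\alpha\Theta(x),\qquad \gamma^Y(y,z)=\Theta(x+z)-\Theta(x),\qquad x=\sinh y .
\]
Its regulator is nondecreasing and acts only at $0$, because $\Theta$ is increasing and $\Theta(0)=0$.

We check the assumptions. Since $|\gamma^Y|\le C\log(1+|z|)$, the jump coefficient is bounded in $L^2(\nu_\alpha)\cap L^4(\nu_\alpha)$. Put $r(x)=\sqrt{1+x^2}$. Then $\partial_y\gamma^Y=r(x)/r(x+z)-1$. Splitting the jump integrals at $|z|=r(x)/2$ gives
\[
\int|\partial_y\gamma^Y|^2\,\nu_\alpha(dz)\le Cr(x)^{1-\alpha},\qquad |\cA_\alpha\Theta'(x)|\le Cr(x)^{-\alpha}.
\]
Since $\partial_y=r(x)\partial_x$ and $\alpha>1$, both coefficients are Lipschitz in the required sense. By pathwise uniqueness, every strictly controlled state of the new equation has the form $\Theta(X^u)$.

Take the running cost $W_2^2(\cL_{Y^u_t},\cL_{\Theta(X_t)})$. The equal mixture has cost $0$, so $V=0$. Since $\Theta$ is $1$-Lipschitz, Theorem \ref{thm:upper} gives $V_n\le Cn^{-\kappa}$.

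When $b=0$, the distance enters the proof of Theorem \ref{thm:lower} only through \eqref{eq:slope} and \eqref{eq:holder}. For $x,y\ge0$,
\[
\frac{|x-y|}{\eps+\max(x,y)}\le\Big(1+\frac1{\eps+x}\Big)|\Theta(x)-\Theta(y)| .
\]
Thus \eqref{eq:holder} remains true with the distance measured in the new coordinate. The same proof then gives $V_n\ge c\,n^{-\kappa}$.
\end{proof}

\begin{remark}
For symmetric jumps, $\beta=\alpha/2$ and $\kappa=(9\alpha-4)/(2-\alpha)$. For $c_-=0$, for $\nu\ne\nu_\alpha$, and for feedbacks that satisfy (B.3) but not (B.4), we have proved only the lower bound.
\end{remark}

\appendix
\renewcommand{\thelemma}{\Alph{section}.\arabic{lemma}}
\renewcommand{\theequation}{\Alph{section}.\arabic{equation}}
\section{Auxiliary Theorems}

\begin{lemma}[Fluctuation identities {\cite[Chapter VI]{Bertoin}}]\label{lem:fluct}
Let $Y$ be a L\'evy process started at $0$. Then $\Gamma(Y)_t$ has the law of $\sup_{s\le t}Y_s$. If $\overline Y$ is the supremum of $Y$ up to an independent exponential time of mean one, then
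\begin{equation}\label{eq:spitzer}
-\log\E e^{-\lambda\overline Y}=\int_0^\infty\frac{e^{-t}}{t}\,\E\big(1-e^{-\lambda Y_t^+}\big)\,dt,\qquad\lambda>0 .
\end{equation}
\end{lemma}

\begin{lemma}[Stable densities]\label{lem:stable}
Let $1<\alpha<2$ and $c_\pm>0$.

\textnormal{(i)} The density $h_1$ is smooth, $h_1(z)\asymp(1+|z|)^{-1-\alpha}$, and $|h_1^{(k)}(z)|\le C_k(1+|z|)^{-1-\alpha-k}$ for $k\ge1$ \textnormal{\cite[Chapter 2]{Zolotarev}}.

\textnormal{(ii)} The density $g_1$ is continuous and positive on $(0,\infty)$, and $g_1(y)\asymp\min(y^{\beta-1},y^{-1-\alpha})$ \textnormal{\cite[Theorem 1 and formula (18)]{DS}}.

\textnormal{(iii)} The process $y-Z$, killed on leaving $(0,\infty)$, has density $h_t^D(\cdot,y)$ at time $t$ \textnormal{\cite[Theorem II.5]{Bertoin}}.
\end{lemma}

\end{document}
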